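# What Purification Keeps When There Is No True Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Purification deletes observed variables until the rest fit a pure measurement model. This paper asks how good a fit can be guaranteed on an arbitrary correlation matrix. Suppose that at least $m$ of $n$ variables must be kept, in at most $k\le m/3$ clusters of size three or more, and let $L=\log(ekn/m)$. Provided that $m\ge L^2$, the worst-case $\ell_p$ mean of the residuals of the best model is within absolute constant factors of $\sqrt{\min\{p,\log m,L\}/L}$, for every $1\le p\le\infty$. In particular, for fixed small $\varepsilon$ and large $n$, every correlation matrix has $n^{\Omega(\varepsilon^2)}$ variables that fit one factor entrywise to within $\varepsilon$. The order of this exponent is optimal, even if any number of latents is allowed.

## 1 Purification, without assumptions

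The `Washdown` algorithm (Silva, n.d.) deletes variables from a one-factor model until it fits, and passes the discards on to a new latent. Its analysis, like that of later searches (Silva et al., 2006; Kummerfeld and Ramsey, 2016), assumes that a pure measurement model is there to be found. Here we drop that assumption and ask how much can always be kept. The answer is proved in Section 2, and Section 3 explains how to compute the models.

Suppose we keep at least $m$ of $n$ variables and use at most $k\le m/3$ latents. Write

$$L=\log\frac{ekn}{m},\qquad \Psi_p=\sqrt{\frac{\min\{p,\ \log m,\ L\}}{L}} .$$

We show that if $m\ge L^2$, the best guarantee on the $\ell_p$ mean of the residual correlations is $\Psi_p$, up to absolute constants. The condition holds whenever $m\ge\log^2n$. For a fixed small tolerance $\varepsilon$ and large $n$, this has two consequences:

- if the root mean square residual must be at most $\varepsilon$, the fraction of the variables that one latent can always keep is $e^{-\Theta(1/\varepsilon^2)}$. Keeping all of them takes $e^{\Theta(1/\varepsilon^2)}$ latents in the worst case;
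- if every residual must be at most $\varepsilon$, the number of variables that can always be kept is $n^{\Theta(\varepsilon^2)}$, whether we allow one latent or arbitrarily many. The same holds if the tolerance is placed on the entailed tetrad differences, whose violations Silva suggests counting as a score.

The intuition for the guarantee is geometric. View the variables as unit vectors. If many members of a cluster correlate unusually strongly with one variable, those members lie in a smaller ball, and a ball cannot shrink forever. Table 1 exploits this. Table 2 repeats it on the discards, in the manner of `Washdown`.

This half of the result is close to earlier work. The shrinking-ball idea appears in Andoni and Razenshteyn (2015). Conant and Terry (2026, Theorem 1.13), extending Malliaris and Shelah (2014), partition any function of bounded sequential fat-shattering dimension into nearly constant blocks. That dimension is $O(\varepsilon^{-2})$ for inner products, so their theorem gives the orders above in substance. We include a short direct proof that treats all $p$ at once.

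The main contribution is the matching lower bound. The difficulty is that the subset, the clusters and the loadings are all chosen after the matrix is seen. The natural existing tool is the bound of Alon (2003) on nearly orthogonal vectors, which gives only $n^{O(\varepsilon^2\log(1/\varepsilon))}$. Removing the logarithm from that bound is, as far as I know, an open problem in coding theory. Alon and Klartag (2017) obtain tight bounds for compressing inner products, but there no point may be discarded. We avoid the coding problem by showing that a random configuration contains no exceptionally good subset. The key step is a tail estimate for inner products under any measure of small relative entropy. It is related to the anti-concentration theorem of Chakrabarti and Regev (2012), which concerns deviations of about one standard deviation. We need much larger deviations.

```
function Trim
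inputs   a probability measure μ on the closed unit ball
         a set Θ = −Θ of unit vectors, and a number β > 0
output   a subset of the ball

A ← the unit ball;  b ← 0
while there are θ ∈ Θ and t ≥ 1/√β such that
      A' = {x ∈ A : <x − b, θ> ≥ t} has μ(A') ≥ exp(−βt²) μ(A)
   A ← A';  b ← b + tθ
end while
return A
```

Table 1: Purification of one cluster, testing against one direction at a time.

```
function Wash
inputs   unit vectors x_1, ..., x_n, and integers m, k with kn > m
output   a list of clusters

β ← (1/2) log(kn/m);  Θ ← {±x_1, ..., ±x_n}
Candidates ← {1, ..., n};  Kept ← ∅
while |Kept| < m and |Candidates| ≥ exp(−β) n
   μ ← the law of x_i, for i uniform in Candidates
   make a new cluster of the Candidates that lie in Trim(μ, Θ, β)
   move that cluster from Candidates to Kept
end while
if |Kept| < m, add all Candidates to the first cluster, with loading 0
return the clusters
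```

Table 2: Repeated purification of the discards.

## 2 Correctness and optimality

Let $R$ be an $n\times n$ correlation matrix, so that $R_{ij}=\langle x_i,x_j\rangle$ for some unit vectors $x_i$. A *pure model* on a set $S$ of variables consists of:

- a partition of $S$ into clusters of at least three variables, where $[i]$ denotes the cluster of $i$;
- loadings $\lambda_i\in[-1,1]$;
- a correlation matrix $\Phi$ over the latents, one latent per cluster.

Boundary values, such as zero loadings or singular $\Phi$, are allowed. By continuity, excluding them would change no infimum.

The *residuals* are $\Delta_{ij}=R_{ij}-\lambda_i\lambda_j\Phi_{[i][j]}$, for distinct $i,j\in S$. The *$p$-misfit* is the $p$-th root of the average of $|\Delta_{ij}|^p$, or the largest $|\Delta_{ij}|$ if $p=\infty$. It is nondecreasing in $p$. The *entailed tetrad differences* are the numbers $R_{ij}R_{i'j'}-R_{ij'}R_{i'j}$, for distinct $i,i',j,j'\in S$ with $[i]=[i']$. They vanish on the model, so each is at most four times the $\infty$-misfit in absolute value.

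Throughout, $3\le 3k\le m\le n$ and logarithms are natural. Notice that $1\le L\le\log n$. A model is *admissible* if it has at least $m$ variables and at most $k$ clusters. Define

$$M_p(n,m,k)=\sup_R\ \min_{\text{admissible models}}\ (p\text{-misfit}).$$

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $D(\cdot\,\|\,\cdot)$ for relative entropy. The first lemma is used for both bounds.

**Lemma 1** *`Trim` stops after at most $\beta$ iterations, and its output satisfies $\mu(A)\ge e^{-\beta}$. If $X$ has law $\mu$ conditioned on $A$ and $a=\mathbb EX$, then*

$$\|\langle X-a,\theta\rangle\|_q\le4\sqrt{q/\beta}\qquad\text{for all }\theta\in\Theta,\ 1\le q<\infty.$$

**Proof of Lemma 1:**

If $x$ survives an iteration, then

$$|x-b-t\theta|^2=|x-b|^2-2t\langle x-b,\theta\rangle+t^2\le|x-b|^2-t^2 .$$

Initially $|x-b|^2\le1$, and $A$ always has positive measure. Hence the thresholds $t_1,t_2,\dots$ satisfy $\sum t_i^2\le1$. There are therefore at most $\beta$ of them, and $\mu(A)\ge\exp(-\beta\sum t_i^2)\ge e^{-\beta}$.

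Let $V=\langle X-b,\theta\rangle$, with the final value of $b$. The stopping rule gives $\Pr(|V|\ge t)\le2e^{-\beta t^2}$ for $t\ge\beta^{-1/2}$. So $\Pr(|V|\ge t)\le e^{1-\beta t^2}$ for all $t\ge0$, and integration gives

$$\mathbb E|V|^q\le e\,\Gamma(1+q/2)\,\beta^{-q/2}.$$

For $q\ge2$ use $\Gamma(1+q/2)\le(q/2)^{q/2}$, and for $q<2$ use $\|V\|_q\le\|V\|_2$. In both cases $\|V\|_q\le2\sqrt{q/\beta}$. Subtracting the mean at most doubles the norm. $\square$

This already gives the guarantee, with no condition relating $m$ and $L$.

**Lemma 2** *For every $1\le p\le\infty$, $M_p(n,m,k)\le76\,\Psi_p$.*

**Proof of Lemma 2:**

Zero loadings give $M_p\le1$. It remains to prove that $M_p\le28\sqrt{p/L}$ for finite $p$, and that $M_\infty\le76\sqrt{(\log m)/L}$.

Let $A,A'$ be clusters, possibly equal, produced by `Trim` with parameter $\beta$ and $\Theta=\{\pm x_1,\dots,\pm x_n\}$. Let $a,a'$ be their mean vectors. Then

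$$R_{ij}-\langle a,a'\rangle=\langle x_i-a,x_j\rangle+\langle a,x_j-a'\rangle .$$

Take $i\in A$ and $j\in A'$ uniformly and independently. Lemma 1 bounds the first term conditionally on $j$. Since $a$ is an average of elements of $\Theta$, it also bounds the second. Thus

$$\|R_{ij}-\langle a,a'\rangle\|_q\le8\sqrt{q/\beta}.\tag{1}$$

The numbers $\langle a,a'\rangle$ are the correlations implied by a pure model. Indeed, give each member of $A$ the loading $|a|$, and let $\Phi$ be the Gram matrix of the directions $a/|a|$, using any direction if $a=0$.

Consider the first bound. It is trivial if $L\le2$. Otherwise run `Wash`, in which $\beta=(L-1)/2\ge L/4$. Every cluster has at least $e^{-2\beta}n=m/k\ge3$ members, so at most $k$ clusters are made, and the output is admissible.

By (1), the pairs inside `Kept` contribute at most $12\sqrt{p/\beta}$ to the misfit. The extra factor $3/2$ pays for omitting the pairs $i=j$ from the average. If variables are added in the last step, then $S$ contains all $n$ variables, and the added ones occur in at most a fraction $2e^{-\beta}$ of the pairs. Those pairs contribute at most $(2e^{-\beta})^{1/p}\le2\sqrt{p/\beta}$. The total is at most $14\sqrt{p/\beta}\le28\sqrt{p/L}$.

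The second bound is trivial if $m^2>n$, because $L\le\log n$. Otherwise $n\ge9$. Apply `Trim` once to all the variables, with

$$\beta=\log\frac n{2m}\ge\frac12\log\frac n4\ge\frac L6 .$$

This gives a cluster $A$ with $|A|\ge2m$. Put $q=\log(2m)\le2\log m$, and join two members of $A$ if their residual exceeds $8e\sqrt{q/\beta}$ in absolute value. By (1) and Markov's inequality, this graph has average degree at most $|A|/(2m)$. By Turán's theorem it has an independent set of size at least

$$\frac{|A|}{1+|A|/(2m)}\ge m .$$

On that set, a one-factor model has all residuals at most $8e\sqrt{12(\log m)/L}\le76\sqrt{(\log m)/L}$. $\square$

We now turn to the lower bound. For integers $d\ge12$ and $1\le r\le d$, let $\gamma$ be the Gaussian measure $N(0,I/(8d))$ on $\mathbb R^d$, and put

$$\tau=\frac1{3200}\sqrt{r/d},\qquad\delta=e^{-45r}.$$

The next lemma says that an amount of relative entropy proportional to $d$ is not enough to suppress the tails of the inner product.

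**Lemma 3** *Let $\nu$ be a probability measure on the closed unit ball of $\mathbb R^d$ with $D(\nu\|\gamma)\le d/16$. If $Z,Z'$ are independent with law $\nu$, then $\Pr(|\langle Z,Z'\rangle|\ge\tau)\ge\delta$.*

**Proof of Lemma 3:**

We first purify $\nu$ itself. Let $\beta=d/4$ and let $\Theta$ be the whole unit sphere. As long as the part of the ball not yet covered has mass at least $1/2$, apply `Trim` to $\nu$ conditioned on that part, and cover the portion of it that is returned. This gives disjoint sets $A_1,\dots,A_J$, each of mass at least $e^{-\beta}/2$ and together of mass more than $1/2$. In particular $J\le2e^{d/4}$. Let $a_j$ be the mean of $\nu$ conditioned on $A_j$. Let $\nu'\le2\nu$ be $\nu$ conditioned on $\bigcup_jA_j$.

Next we show that the pieces are not concentrated near their means. Put $\rho=1/13$. A ball of radius $\rho$ has volume at most $(2\pi e/d)^{d/2}\rho^d$, and the density of $\gamma$ is at most $(8d/2\pi)^{d/2}$. So such a ball has $\gamma$-measure at most $(8e\rho^2)^{d/2}\le e^{-d}$. The union $U$ of the balls of radius $\rho$ around the $a_j$ therefore has $\gamma(U)\le2e^{-3d/4}\le e^{-d/2}$. The data processing inequality gives

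$$D(\nu\|\gamma)\ge\nu(U)\log\frac1{\gamma(U)}-\log2 .$$

Since $d\ge12$, it follows that $\nu(U)\le1/4$, and so $\nu'(U)\le1/2$.

Choose $j$ with probability $\nu'(A_j)$, draw $X,Y$ independently from $\nu$ conditioned on $A_j$, and put $W=X-Y$. Each of $X,Y$ has law $\nu'$. We have $|W|\le2$ and

$$\mathbb E|W|^2=2\,\mathbb E|X-a_j|^2\ge\rho^2 .$$

By Lemma 1, $\|\langle W,\theta\rangle\|_q\le8\sqrt{q/\beta}$ for every unit vector $\theta$. Let $W'=X'-Y'$ be an independent copy, and put $T=\langle W,W'\rangle$. Conditioning on $W'$ gives

$$\|T\|_{4r}\le64\sqrt{r/d}.\tag{2}$$

For a bound in the other direction we use the argument of Welch (1974). The operator $K=\mathbb E[W^{\otimes r}(W^{\otimes r})^{\top}]$ is positive semidefinite and acts on the symmetric tensors, whose dimension is $\binom{d+r-1}{r}\le(2ed/r)^r$. Also $\operatorname{tr}K=\mathbb E|W|^{2r}\ge\rho^{2r}$. By the Cauchy–Schwarz inequality,

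$$\mathbb ET^{2r}=\operatorname{tr}K^2\ge\rho^{4r}\Big(\frac r{2ed}\Big)^r,\qquad\text{so}\qquad\|T\|_{2r}\ge\frac1{400}\sqrt{r/d}.\tag{3}$$

The Paley–Zygmund inequality for $T^{2r}$, together with (2) and (3), gives

$$\Pr(|T|\ge4\tau)\ge\Pr\big(|T|\ge\tfrac12\|T\|_{2r}\big)\ge(1-4^{-r})^2\Big(\frac{\|T\|_{2r}}{\|T\|_{4r}}\Big)^{4r}\ge\frac9{16}\,25600^{-4r}.$$

Finally,

$$T=\langle X,X'\rangle-\langle X,Y'\rangle-\langle Y,X'\rangle+\langle Y,Y'\rangle .$$

If $|T|\ge4\tau$, one of these four terms is at least $\tau$ in absolute value. Each of the four pairs has law $\nu'\otimes\nu'\le4\,\nu\otimes\nu$. Hence

$$\Pr(|\langle Z,Z'\rangle|\ge\tau)\ge\frac9{256}\,25600^{-4r}\ge e^{-45r}.\qquad\square$$

The following lemma transfers this to finite samples, with a failure probability small enough for a union bound over all models. The conditioning argument is of the kind used by Raghavendra and Tan (2012).

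**Lemma 4** *Let $Z_1,\dots,Z_h$ be independent with law $\gamma$, where $h\ge d/\delta$. Let $B$ be the event that all of them lie in the unit ball and at most a fraction $\delta/8$ of the pairs $u\ne v$ have $|\langle Z_u,Z_v\rangle|\ge\tau$. Then $\Pr(B)\le e^{-hd/64}$.*

**Proof of Lemma 4:**

Suppose not, and work under the law $Q$ of the sample conditioned on $B$. This law is exchangeable, and $D(Q\|\gamma^{\otimes h})=-\log\Pr(B)<hd/64$.

For $0\le t<h$, let $\nu_t$ be the conditional law of $Z_{t+1}$ given $Z_1,\dots,Z_t$, and put $H_t=\mathbb E\,D(\nu_t\|\gamma)$. The chain rule gives $\sum_tH_t<hd/64$. By exchangeability, $\nu_t$ is also the conditional law of $Z_{t+2}$ given $Z_1,\dots,Z_t$. Therefore the conditional mutual information satisfies

$$I_t:=I(Z_{t+1};Z_{t+2}\mid Z_1,\dots,Z_t)=H_{t+1}-H_t\ge0 .$$

Let $\ell=\lfloor h/2\rfloor\ge h/3$. Since the $H_t$ are nondecreasing, $H_\ell\le d/32$. So some $t<\ell$ satisfies

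$$H_t\le\frac d{32},\qquad I_t\le\frac d{32\ell}\le\frac{3\delta}{32}.\tag{4}$$

Consider the event $|\langle Z_{t+1},Z_{t+2}\rangle|\ge\tau$. By exchangeability and the definition of $B$, its probability $\pi_1$ under $Q$ is at most $\delta/8$. Let $\pi_2$ be its probability when $Z_1,\dots,Z_t$ are drawn from $Q$ and the next two vectors are drawn independently from $\nu_t$. By (4) and Markov's inequality, $D(\nu_t\|\gamma)\le d/16$ with probability at least $1/2$. So Lemma 3 gives $\pi_2\ge\delta/2$.

The relative entropy between these two joint laws is $I_t$. By data processing and the Hellinger lower bound on relative entropy,

$$I_t\ge(\sqrt{\pi_2}-\sqrt{\pi_1})^2\ge\delta/8 .$$

This contradicts (4). $\square$

We can now build a matrix that resists purification. Three indicators per latent are just enough to cancel both their own latent and a general factor.

**Lemma 5** *Let $d=\lceil5000L\rceil$, and let $1\le r\le d$ be an integer with $m\ge5de^{45r}$. There is a correlation matrix $R$, with all eigenvalues at least $1/4$ and all off-diagonal entries in $[1/4,3/4]$, such that in every admissible model:*

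*(i) at least a fraction $e^{-51r}$ of the residuals are at least $\tau/8$ in absolute value;*

*(ii) some entailed tetrad difference is at least $\tau/32$ in absolute value.*

**Proof of Lemma 5:**

Draw $g_1,\dots,g_n$ independently from $\gamma$ conditioned on $|g|^2\le1/3$. Since $\mathbb E_\gamma|g|^2=1/8$, this condition has probability at least $1/2$. Put

$$R_{ii}=1,\qquad R_{ij}=\tfrac12+\tfrac34\langle g_i,g_j\rangle\quad(i\ne j).$$

The off-diagonal entries lie in $[1/4,3/4]$. Also, $R$ is a positive semidefinite matrix plus a diagonal matrix with entries $\frac12-\frac34|g_i|^2\ge\frac14$.

Fix a set $S$ of $s\ge m$ variables and a partition of it into at most $k$ clusters of size at least three. In each cluster, list the variables in increasing order and form consecutive disjoint triples, ignoring at most two variables. The number $h$ of triples satisfies $s/5\le h\le s/3$, so $h\ge d/\delta$.

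A *contrast* is a unit vector in $\mathbb R^3$ orthogonal to $(1,1,1)$. The contrasts form a circle. Given a contrast $\alpha^u$ for each triple $u$, put

$$Z_u=\sum_{i\in u}\alpha^u_ig_i .$$

The Cauchy–Schwarz inequality gives $|Z_u|\le1$. For distinct triples,

$$F_{uv}:=\sum_{i\in u,\ j\in v}\alpha^u_i\alpha^v_jR_{ij}=\tfrac34\langle Z_u,Z_v\rangle .$$

Suppose for now that the contrasts are fixed, and are taken from a grid of $N=50000d$ equally spaced points on the circle. If the $g_i$ were unconditioned Gaussians, the $Z_u$ would be independent with law $\gamma$. The conditioning multiplies the joint density of $(g_i)_{i\in S}$ by at most $2^s$. So the event $B$ of Lemma 4 has probability at most $2^se^{-sd/320}$.

The number of choices of $S$, partition and grid contrasts is at most

$$\binom nsk^sN^{s/3}\le e^{sL}N^{s/3}.$$

As $5000L\le d\le5001L$ and $L\ge1$, we have $L+\frac13\log N+\log2-d/320\le-7$. Since $\sum_{s\ge1}e^{-7s}<1$, we can fix $g_1,\dots,g_n$ so that $B$ fails for every choice.

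Rounding an arbitrary contrast to the grid moves $Z_u$ by at most $\pi/N$. It therefore moves each inner product by at most $2\pi/N\le\tau/2$. Thus, for every admissible $S$ and partition, and for *every* choice of contrasts,

$$|F_{uv}|\ge3\tau/8\quad\text{for more than a fraction }\delta/8\text{ of the pairs }u\ne v.\tag{5}$$

For (i), choose each contrast $\alpha^u$ orthogonal to $(\lambda_i)_{i\in u}$. A triple lies within one cluster, so the model's contribution to $F_{uv}$ cancels and

$$F_{uv}=\sum_{i\in u,\ j\in v}\alpha^u_i\alpha^v_j\Delta_{ij}.$$

The absolute values of the nine coefficients sum to at most 3. So each pair of triples in (5) contains a residual of size at least $\tau/8$, and different pairs of triples give different residuals. These make up a fraction at least

$$\frac\delta8\cdot\frac{h(h-1)}{s(s-1)}\ge\frac\delta{400}\ge e^{-51r}.$$

For (ii), let $\eta$ be the largest absolute value of an entailed tetrad difference. For each triple $u$, fix $i_0\in u$ and $j_0\in S\setminus u$, and choose $\alpha^u$ orthogonal to $(R_{ij_0})_{i\in u}$. For $i\in u$ and $j\in S\setminus u$,

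$$|R_{ij}R_{i_0j_0}-R_{ij_0}R_{i_0j}|\le\eta,$$

because the expression is either identically zero or an entailed tetrad difference. Multiply by $\alpha^u_i$, sum over $i$, and use $R_{i_0j_0}\ge1/4$. This gives $|\sum_i\alpha^u_iR_{ij}|\le4\sqrt3\,\eta$, and hence $|F_{uv}|\le12\eta$ for all $v\ne u$. By (5), $\eta\ge\tau/32$. $\square$

The two bounds together give the main theorem.

**Theorem 1** *There is an absolute constant $c>0$ such that, whenever $3\le3k\le m\le n$, $m\ge L^2$ and $1\le p\le\infty$,*

$$c\,\Psi_p\le M_p(n,m,k)\le76\,\Psi_p .$$

*If also $m\ge e^{180}$, the lower bound is attained by a matrix with eigenvalues at least $1/4$ and correlations in $[1/4,3/4]$. In that case, for $p=\infty$, every admissible model for this matrix also has an entailed tetrad difference of size at least $c\,\Psi_\infty$.*

**Proof of Theorem 1:**

The upper bound is Lemma 2. For the lower bound, suppose first that $m\ge e^{180}$. Take $d=\lceil5000L\rceil$ and

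$$r=\Big\lfloor\min\Big\{p,\ \frac{\log m}{180},\ d\Big\}\Big\rfloor\ge1 .$$

Then $5d\le25005\sqrt m\le m^{3/4}$ and $e^{45r}\le m^{1/4}$, so Lemma 5 applies. Since $r\le p$, every admissible model has $p$-misfit at least

$$\frac\tau8\,e^{-51r/p}\ge e^{-51}\,\frac\tau8 .$$

Moreover $r\ge\min\{p,\log m,L\}/360$ and $d\le5001L$, so $\tau$ is at least an absolute constant times $\Psi_p$. The statement about tetrads follows from Lemma 5(ii).

Now suppose that $m<e^{180}$. Then $L\le\sqrt m$ and $n\le me^L$ are bounded by absolute constants. Let all off-diagonal entries of $R$ equal $-1/n$. Any cluster has two loadings with a nonnegative product, which gives a residual of size at least $1/n$. So the misfit is at least $n^{-3}$. As $\Psi_p\le1$, this suffices after decreasing $c$. $\square$

For the root mean square residual, take $p=2$ and either $k=1$ or $m=n$. This gives the first consequence listed in Section 1. The second is the following.

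**Theorem 2** *There are absolute constants $c_1,C_1,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $n\ge n_0(\varepsilon)$:*

*(a) every $n\times n$ correlation matrix has a one-factor model, on at least $n^{c_1\varepsilon^2}$ variables, whose residuals and tetrad differences are all at most $\varepsilon$ in absolute value;*

*(b) for some positive definite $n\times n$ correlation matrix, every pure model on at least $n^{C_1\varepsilon^2}$ variables, with any number of latents, has both a residual and an entailed tetrad difference larger than $\varepsilon$ in absolute value.*

**Proof of Theorem 2:**

For (a), let $c_1=608^{-2}$, $k=1$ and $m=\lceil n^{c_1\varepsilon^2}\rceil$. For large $n$ we have $\log m\le2c_1\varepsilon^2\log n$ and $L\ge\frac12\log n$. Lemma 2 then gives residuals at most $152\sqrt{c_1}\,\varepsilon=\varepsilon/4$, and hence tetrad differences at most $\varepsilon$.

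For (b), let $C_1=8/c^2$ and $\varepsilon_0=\min\{1,C_1^{-1/2}\}$. Let $m$ be the largest multiple of three not exceeding $n^{C_1\varepsilon^2}$, and let $k=m/3$. Any pure model on at least $m$ variables has a submodel on exactly $m$ variables: delete variables from clusters larger than three, and then delete whole triples if necessary. This submodel is admissible.

For large $n$ we have $m\ge\max\{L^2,e^{180}\}$ and $\log m\ge\frac12C_1\varepsilon^2\log n$. Since $L\le\log n$, it follows that $c\,\Psi_\infty\ge2\varepsilon$. Theorem 1 completes the proof. $\square$

## 3 Implementation issues

The models of Lemma 2 can be computed from $R$ alone, without fitting any latent variable model. In `Trim`, store the numbers $w_j=\langle b,x_j\rangle$. A test against variable $j$ involves only the values $\pm(R_{ij}-w_j)$ for $i\in A$, and it is enough to try those values as thresholds. After a cut, $w$ changes by $\pm t$ times a row of $R$.

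With sorting, an iteration takes $O(n^2\log n)$ arithmetic operations. There are $O(\log n)$ iterations per cluster, so `Wash` takes $O(kn^2\log^2n)$ operations. The implied correlations $\langle a,a'\rangle$ are block averages of $R$. The independent set in Lemma 2 can be found by repeatedly selecting a vertex of minimum degree and deleting its neighbors.

The procedure applies equally to a sample correlation matrix. If its entries are within $\eta$ of the population values, the population misfit exceeds the sample misfit by at most $\eta$.

## 4 Discussion

VanderWeele and Batty (2023) describe a causal mechanism that produces a misleading one-factor fit. The results here show that, in a large enough pool, no mechanism is needed: selection alone produces a good approximate fit. This is an asymptotic statement. The constants are poor, and I make no numerical claim about questionnaires of ordinary length. The guarantee is also for the procedures in Section 2. I have not proved it for deletion of one variable at a time, as in `Washdown`, or for exact-fit tests such as $\chi^2$.

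The lower bound measures the cost of purity. With unrestricted loadings, rank $O(\varepsilon^{-2}\log n)$ approximates the whole matrix entrywise (Udell and Townsend, 2019). With one latent per indicator, Theorem 2 shows that all but $n^{O(\varepsilon^2)}$ variables may have to be discarded.

Some lower bound on $m$ is necessary in Theorem 1. To see this, fix $m$ and take a large integer $q$. Give a pair of variables a special color if $R_{ij}<-1/q$, and otherwise color it by the nearest of $0,1/q,\dots,1$. Positive semidefiniteness excludes a clique of size $q+1$ in the special color. The usual multicolor Ramsey bound then gives a clique of size $m$ in another color once $n\ge(q+2)^{(q+1)(m+1)}$. Hence

$$M_\infty(n,m,1)=O_m\Big(\frac{\log\log n}{\log n}\Big),$$

which is much smaller than $\Psi_\infty$. The correct order for $m<L^2$ remains open, as does the best constant in the exponent of Theorem 2.

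## References

Alon, N. (2003) "Problems and results in extremal combinatorics I". *Discrete Mathematics* 273, 31–53.

Alon, N. and Klartag, B. (2017) "Optimal compression of approximate inner products and dimension reduction". *Proceedings of FOCS*. arXiv:1610.00239.

Andoni, A. and Razenshteyn, I. (2015) "Optimal data-dependent hashing for approximate near neighbors". *Proceedings of STOC*.

Chakrabarti, A. and Regev, O. (2012) "An optimal lower bound on the communication complexity of Gap-Hamming-Distance". *SIAM Journal on Computing* 41(5), 1299–1317.

Conant, G. and Terry, C. (2026) "Quantitative analytic stable regularity". arXiv:2607.21762.

Kummerfeld, E. and Ramsey, J. (2016) "Causal clustering for 1-factor measurement models". *Proceedings of KDD*.

Malliaris, M. and Shelah, S. (2014) "Regularity lemmas for stable graphs". *Transactions of the American Mathematical Society* 366, 1551–1585.

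Raghavendra, P. and Tan, N. (2012) "Approximating CSPs with global cardinality constraints using SDP hierarchies". *Proceedings of SODA*.

Silva, R. (n.d.) "The new Washdown algorithm". First draft, Center for Automated Learning and Discovery, Carnegie Mellon University.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006) "Learning the structure of linear latent variable models". *Journal of Machine Learning Research* 7, 191–246.

Udell, M. and Townsend, A. (2019) "Why are big data matrices approximately low rank?". *SIAM Journal on Mathematics of Data Science* 1(1), 144–160.

VanderWeele, T. J. and Batty, C. J. K. (2023) "On the dimensional indeterminacy of one-wave factor analysis under causal effects". *Journal of Causal Inference* 11.

Welch, L. R. (1974) "Lower bounds on the maximum cross correlation of signals". *IEEE Transactions on Information Theory* 20(3), 397–399.
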